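# When Gating Prevents Retrieval: A Sharp Threshold for Escaping Memorization in State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gated State Space Models (SSMs) often memorize before they learn to retrieve from context. Tong et al. (2026) showed in a one-layer model that memorization is a plateau of length $\Theta(1/(\alpha_0\log(1/\alpha_0)))$, where $\alpha_0$ is the initial decay factor between the query and its match. Their theorem assumes exactly orthonormal keys and a reduced two-variable dynamics. We remove both assumptions and find a phase transition. On one side of an explicit threshold, we determine the escape time of the full gradient flow, including its leading constant. On the other side, the gate closes during training and the model memorizes forever, although it can represent a perfect solution. For Gaussian keys in dimension $d$ and retrieval distance $\Delta\ge3$, the threshold in $\alpha_0$ is an explicit constant times $(\log d/d)^{\Delta/(\Delta-2)}$. For a fixed initial memory length $\tau$, retrieval stops being learned at distance $\tau\log d+O(1)$.

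## 1 Introduction

Recurrent architectures such as Mamba (Gu and Dao, 2023) use a gate to discount old tokens. The gate suppresses irrelevant context, but it also weakens the gradient that teaches the model to use distant context. Tong et al. (2026) studied this effect on a task that memorization solves partly and retrieval solves fully. Their main theorem says that strong gating delays retrieval by a time of order $1/(\alpha_0\log(1/\alpha_0))$. In particular, the delay is always finite.

That theorem rests on two simplifications. The Gaussian keys of the task are replaced by orthonormal ones. The gradient flow is replaced by two truncated equations, started from a perfectly memorizing state. We show that the second simplification can be justified, while the first changes the outcome. When keys overlap, a distractor activates the weights that store *its* label and adds noise to the prediction. The model can reduce this noise by strengthening the gate, so memorization itself pushes the model away from retrieval. Our contributions are:

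- We find the escape time of the full gradient flow from zero readout, up to a factor $1+o(1)$, for nearly orthonormal keys. The orthonormal case gives the earlier law with its exact constant.
- We prove that the escape time is infinite beyond a sharp threshold, and we locate this threshold for every distance $\Delta\ge2$. For $\Delta\ge3$, the trap also exists for almost every fixed dictionary of $3\le P\le d$ keys.
- We show that a gate initialized with memory length $\tau$ has a learning horizon of $\tau\log d+O(1)$. No amount of training extends it.

**Related work.** The task, the model and the benchmark result are due to Tong et al. (2026). Exponentially long plateaus in linear recurrent networks were proved by Li et al. (2021). Interference between non-orthogonal keys is a known limit on the capacity of linear attention (Schlag et al., 2021). Here interference decides the outcome of training even when it is far too weak to limit capacity. Appendix A discusses further work.

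## 2 Theory: Retrieval with interfering keys

This section describes the setting and the results. Appendix B contains the formal statements and all proofs.

### 2.1 Task

A dictionary consists of keys $x_1,\dots,x_P\in\mathbb R^d$ and labels $y_i=\pm1$, with $P\ge2$. An example has a uniformly random query index $q$ and $\ell$ context tokens. We index the tokens by their distance $j=1,\dots,\ell$ from the query.

Token $j$ is $(x_{i_j},\eta_jy_{i_j})$. The signs $\eta_j$ are independent and equal $-1$ with probability $\epsilon\in(0,1/2)$. The match sits at distance $\Delta$, so $i_\Delta=q$. We draw the other indices independently and uniformly from $[P]\setminus\{q\}$. The target is $\eta y_q$, where $\eta=\eta_\Delta$. A model that always predicts the stored label $y_q$ has error $\epsilon$.

By *Gaussian keys* we mean independent $x_i\sim\mathcal N(0,I/d)$, with labels chosen in advance.

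### 2.2 Model

The parameters are a readout $w=(w_x,v)\in\mathbb R^{d+1}$ and a gate $\lambda$. Write
$$a=e^\lambda,\qquad \gamma=e^{-a},\qquad b=\Delta a,\qquad \alpha=\gamma^\Delta=e^{-b}.$$
The output is
$$f=w_x\cdot x_q+\sum_{j=1}^\ell\gamma^j(x_q\cdot x_{i_j})\,(w_x\cdot x_{i_j}+v\eta_jy_{i_j}).$$
Set $u_i=y_i\,w_x\cdot x_i$ and $K_{ij}=y_iy_j\,x_i\cdot x_j$. Then $g=y_qf$ equals
$$g=u_q+\alpha K_{qq}(u_q+v\eta)+D,\qquad D=\sum_{j\ne\Delta}\gamma^jX_j,\qquad X_j=K_{qi_j}(u_{i_j}+v\eta_j).\tag{1}$$
Orthonormal keys give $D=0$.

We run gradient flow in $(w,\lambda)$ on $L=\mathbb E\log(1+e^{-\eta g})$, starting from $w=0$ and $\lambda=\lambda_0$. A subscript $0$ marks initial values. Let
$$\kappa=\log\frac{1-\epsilon}{\epsilon},\qquad \nu=\epsilon(1-\epsilon).$$
The best memorizing predictor has $g=\kappa$. As in Tong et al., the *escape time* $T$ is the first time at which the retrieval margin $\alpha v$ reaches $\kappa$.

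### 2.3 Retrieval at a fixed distance

Two numbers summarize the dictionary:
$$\delta=\max_i\sum_j\big|K_{ij}-\mathbf 1\{i=j\}\big|,\qquad \rho=\mathbb E\operatorname{Var}(K_{qi}\mid q),$$
where $i$ in the second expression is a random distractor. We work in the regime $\delta\to0$, $\alpha_0\to0$ and $P\alpha_0\log^5(1/\alpha_0)\to0$. Up to the logarithm, the last condition is the condition $\alpha\ll1/P$ that motivates the reduced dynamics of Tong et al. Gaussian keys with $1\ll P\ll\sqrt d$ have $\delta\to0$ and $\rho\sim1/d$. The context length is unrestricted.

The competition between interference and retrieval is measured by
$$\mu=\frac{\kappa^2\rho}{2\Delta}\,\frac{\log(1/\alpha_0)}{\alpha_0^{k}},\qquad k=1-\frac2\Delta.$$
Put $\mu_c=\sqrt{2/(\pi k)}$ for $\Delta\ge3$, and $\mu_c=\infty$ for $\Delta\le2$.

**Proposition 1 (Informal: Escape time and trapping).** *If $\mu<\mu_c$, the model learns to retrieve at time*
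$$T\sim\frac{I(\mu)}{2\nu\,\alpha_0\log(1/\alpha_0)},\qquad I(\mu)=\int_0^\infty e^{-s^2/2}\Big(1-k\mu\int_0^se^{-kt^2/2}dt\Big)^{-1/k}ds.\tag{2}$$
*If $\mu>\mu_c$, then $T=\infty$, $\lambda(t)\to\infty$, and the error stays at $\epsilon$.*

For $k=0$, the last factor in the integrand means $e^{\mu s}$. Orthonormal keys have $\mu=0$ and $I(0)=\sqrt{\pi/2}$. For $\Delta\ge3$, the constant $I(\mu)$ diverges as $\mu\uparrow\mu_c$.

When $\Delta=1$, we always have $\mu\to0$. This is the distance used in the experiment with which Tong et al. test their escape-time law on this model. Distance two has a transition of a different kind, in which the exponent of the escape time diverges.

**Proposition 2 (Informal: Distance two).** *Let $\Delta=2$ and $\beta=\kappa^4\rho^2\log(1/\alpha_0)/32$. Then $T=\alpha_0^{-1/(1-\beta)+o(1)}$ if $\beta<1$, and $T=\infty$ if $\beta>1$.*

For Gaussian keys, Proposition 1 places the threshold at a decay factor that is only polynomially small in the dimension.

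**Proposition 3 (Informal: Critical initialization).** *For Gaussian keys and $\Delta\ge3$, the transition occurs at $\alpha_0\sim\alpha_c$, where*
$$\alpha_c=\left(\kappa^2\sqrt{\frac{\pi}{8\Delta(\Delta-2)}}\;\frac{\log d}{d}\right)^{\Delta/(\Delta-2)}.\tag{3}$$

The existence of the trap requires neither high dimension nor a single retrieval distance.

**Proposition 4 (Informal: Trapping is generic).** *Fix almost any dictionary with $3\le P\le d$. All sufficiently strong initial gates lead to permanent memorization, for every context length and every distribution of $\Delta$ on $\{3,\dots,\ell\}$.*

**Interim summary.** On the plateau, the match lowers the loss by an amount of order $v\gamma^\Delta$. For $\Delta\geq2$, the nearest distractor raises it by an amount of order $\rho\gamma^2$, even when $v=0$. The model escapes only if $v$ grows enough before the second effect closes the gate.

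### 2.4 Retrieval at long distances

We now hold the initial gate fixed and let the distance grow. Let $\tau=e^{-\lambda_0}$ be the initial memory length.

**Proposition 5 (Informal: The learning horizon).** *For Gaussian keys there is a constant $C$ with the following property. If $\frac12\tau\log d\le\Delta\le\tau\log d-C$, the model learns to retrieve in time $\Theta(e^{\Delta/\tau}/\Delta)$. If $\Delta\ge\tau\log d+C$, it never does.*

Thus the escape time grows exponentially with distance until it reaches order $d/\log d$. A bounded number of positions later, it is infinite. For comparison, the locality result of Tong et al. shows that a frozen gate reads up to distance $\frac12\tau\log d+O(1)$ in their pure retrieval setting. The horizon for a trained gate is asymptotically twice as long.

## 3 Discussion

In this model, overlaps that are negligible for the final classifier can turn a delay in retrieval into a permanent failure. Past the threshold, longer training cannot make up for the initialization.

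The results concern population gradient flow with one scalar gate and fixed keys. They do not cover adaptive optimizers or input-dependent gates. The sharp Gaussian thresholds assume $P=o(\sqrt d)$, and we leave open the behavior exactly at $\mu_c$ and at $\beta=1$.

## Appendix A. Related Work

**Memorization and in-context learning.** Besides the setting, we take from Tong et al. (2026) the variable $b=\log(1/\alpha)$ and the idea of using $v$ as a clock. They study distractor noise at inference time with a frozen gate. We study its effect on the gate during training. Nguyen and Reddy (2024) explain a transition between memorization and in-context learning in attention models through the learning speeds of two circuits.

**Training recurrent models.** Li et al. (2021) prove plateau lengths exponential in the memory of the target. Emami et al. (2021) identify a bias toward short memory. Bordelon et al. (2025) derive low-dimensional effective dynamics for learning a time scale. Our reduction follows the classical separation of fast and slow variables. We prove it directly, because the error bounds must hold for all time.

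**Empirical failures of recall.** Trockman et al. (2024) improve recall with an initialization that has little decay. Lindqvist and Orvieto (2026) report slower learning of recall in gated variants of linear attention. Boesch and Wee (2026) find a failure caused by distractors that a distance curriculum can remove. They attribute it to a poorly trained write mechanism, which our model does not have.

## Appendix B. Detailed Theory

### B.1 Dynamics on the memorization plateau

Fix $\epsilon\in(0,1/2)$ and constants $A,\underline a>0$. We consider a sequence of instances, each consisting of a dictionary and values of $\ell,\Delta,\lambda_0$. We assume
$$\max_q\mathbb E[K_{qi}^2\mid q]\le A\rho,\quad a_0\ge\underline a,\quad b_0\to\infty,\quad \omega:=\big(P\alpha_0b_0^5+\delta\Delta^4\big)^{1/2}\to0.\tag{4}$$
Orthonormal keys satisfy the first condition with $\rho=0$.

Constants $c,C>0$ depend only on $\epsilon,A,\underline a$. Every $o(\cdot)$ is uniform over the parameter region under discussion, and hence uniform in time. Conclusions hold for all sufficiently late instances. We write $\|\cdot\|$ for the maximum norm. The flow exists for all time, since $L$ is smooth and nonnegative.

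We distinguish two outcomes.

- The flow **escapes** if $T<\infty$ and, within a further time $o(1/(\alpha_0b_0))$, it reaches parameters that classify every example correctly.
- The flow is **trapped** if $T=\infty$, $\lambda(t)\to\infty$, and from some time $O(Pb_0)$ onward the model predicts $y_q$ on every example.

**Exact equations.** Let $\sigma$ be the logistic function, and define
$$R=\sigma(g)-\mathbf 1\{\eta=1\},\qquad r_q=\mathbb E[R\mid q],\qquad G=\mathbb E[K_{qq}|R|].$$
Since $\eta R=-|R|$, differentiating (1) gives
$$
\begin{aligned}
\dot u&=-K\nabla_uL,\\
P\,\partial_{u_i}L&=(1+\alpha K_{ii})r_i+\frac1{P-1}\sum_{q\ne i}K_{qi}\sum_{j\ne\Delta}\gamma^j\,\mathbb E[R\mid q,i_j=i],\\
\dot v&=\alpha G-\mathbb E[R\,\partial_vD],\\
\dot\lambda&=-\alpha bvG+\alpha b\,\mathbb E[K_{qq}u_qR]-\mathbb E[R\,\partial_\lambda D].
\end{aligned}\tag{5}
$$

**A bounded region.** Let $U=\kappa+1$, $V=3U+3$, $\underline b=(V+U+1)^{-2}$, and
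$$\mathcal B=\{\|u\|\le U,\ |v|\le V,\ b\ge\underline b\}.$$
Put $S=(a+1/a)e^{-a}$ and $\zeta=S\delta/P$. The inequality $1-e^{-a}\ge a/(1+a)$ gives $\sum_{j\ge1}(1+ja)\gamma^j\le4S$. Also $a^4S\le C$. For a distractor $i$ we have $|K_{qi}|\le\delta$ and $\mathbb E[|K_{qi}|\mid q]\le2\delta/P$. So on $\mathcal B$,
$$
\begin{gathered}
\zeta\le\frac{C\omega^2}{Pb^4},\qquad |D|\le CP\zeta=o(1),\\
\mathbb E\big[\,|D|+|\partial_vD|+|\partial_\lambda D|+\|\nabla_uD\|_1\ \big|\ q\big]\le C\zeta.
\end{gathered}\tag{6}
$$
In particular $|g|\le C$ and $c\le G\le2$ on $\mathcal B$. The point $u=0$, $v=1$, $b=1$ classifies every example correctly, so a perfect solution always exists under (4).

**The plateau region.** Let $b_*>3$ solve $Pb_*^3e^{-b_*}=\omega$, and put $\alpha_*=e^{-b_*}$. Then $b_*\to\infty$. Since $Pb_0^3\alpha_0\le\omega^2$, we have $b_0>b_*$ and $e^{b_0-b_*}\ge1/\omega\to\infty$. Define
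$$\mathcal P=\mathcal B\cap\{b\ge b_*\},\qquad \chi=\alpha b+\zeta,\qquad W=(1+1/a)\gamma^2,\qquad F=\alpha+\rho W.$$
Using (5), (6) and $\rho\le\delta^2/(P-1)$, we obtain on $\mathcal P$
$$P\chi b^2=o(1),\qquad |\dot v|+|\dot\lambda|\le C\chi,\qquad \rho W\le C\zeta,\qquad |\partial_\lambda F|\le3bF.\tag{7}$$
Hence $F=o(1)$ and $\alpha v=o(1)$ there. The time $T$ cannot occur while the flow is in $\mathcal P$.

**Lemma 1 (The stored weights stay bounded).** *At any point of $\mathcal B$ with $v\ge0$ or $b\ge b_*$, if $|u_i|=U$ then $u_i\dot u_i<0$.*

*Proof.* Put $p=(1+\alpha)u_i$ and $h=\max(\alpha v,0)$. By (5) and (6),
$$P\dot u_i=-(1+\alpha)r_i+o(1),\qquad r_i=\epsilon\sigma(p-h)-(1-\epsilon)\sigma(-p-h)+o(1).$$
If $u_i=U$, then $\sigma(p-h)\ge e^p\sigma(-p-h)$, because $1+e^{p+h}\ge e^p+e^h$. Also $\epsilon e^p\ge e(1-\epsilon)$. Thus $r_i\ge c$. If $u_i=-U$, then $\sigma(p-h)\le\sigma(-p-h)$, and $\epsilon<1/2$ gives $r_i\le-c$. ∎

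In what follows, we therefore only need to check exits through the constraints on $v$ and $b$.

To describe the interference, let $m=1-2\epsilon$ and $\bar\rho=\mathbb EK_{qi}^2\in[\rho,A\rho]$. Define
$$N=\sum_{j\ne\Delta}\gamma^{2j}\le W,\qquad N_1=a\sum_{j\ne\Delta}j\gamma^{2j}\le(1+a)W,$$
$$Q(v)=\rho(\kappa+mv)^2+4\nu\bar\rho v^2.$$
The quantity $Q(v)$ equals $\mathbb E\operatorname{Var}(X_j\mid q)$ at $u=\kappa\mathbf 1$. Since $m^2+4\nu=1$, for $|v|\le V$ we have
$$c\rho\le Q\le C\rho,\qquad |Q'|\le C\rho,\qquad Q'(-V)\le-\rho,\qquad Q'(v)\ge2m\kappa\rho\ \text{ if }v\ge0.\tag{8}$$

**Lemma 2 (Effective dynamics).** *There is a time $t_1=O(Pb_0)$ such that on $[0,t_1]$ the flow stays in $\mathcal P$ and $|b-b_0|+b_0|v|=o(1)$. From $t_1$ until the first exit from $\mathcal P$, we have $\|r\|\le CF$, $g=\kappa+o(1)$ on every example, and*
$$
\begin{aligned}
\dot v&=2\nu\alpha-\tfrac\nu2NQ'(v)+o(F),\\
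\dot\lambda&=-(2\nu+o(1))\,\alpha bv+(\nu+o(1))\,N_1Q(v)+o(F).
\end{aligned}\tag{9}
$$

*Proof.* We first separate the mean effect of a distractor from its fluctuation. Let $Y_j$ be a function of $(q,i_j,\eta_j)$ with $j\ne\Delta$. A tilde denotes the value after resampling $(i_j,\eta_j)$. The standard resampling identity and the mean value theorem give
$$
\begin{aligned}
\operatorname{Cov}(R,Y_j\mid q)&=\tfrac12\mathbb E[(R-\tilde R)(Y_j-\tilde Y_j)\mid q]\\
&=\tfrac12\gamma^j\,\mathbb E[\sigma'(\hat g)(X_j-\tilde X_j)(Y_j-\tilde Y_j)\mid q],
\end{aligned}\tag{10}
$$
where $\hat g$ lies between $g$ and $\tilde g$. For $Y_j=X_j$ or $Y_j=\partial_vX_j$, this is $O(\rho\gamma^j)$. Conditioning on $q$ in (5) yields
$$
\begin{aligned}
\dot v&=\alpha G-\sum_{j\ne\Delta}\gamma^j\,\mathbb E\operatorname{Cov}(R,\partial_vX_j\mid q)+O(\chi\|r\|),\\
\dot\lambda&=-\alpha bvG+a\sum_{j\ne\Delta}j\gamma^j\,\mathbb E\operatorname{Cov}(R,X_j\mid q)+O(\chi\|r\|).
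\end{aligned}\tag{11}
$$
Thus $|\dot v|+|\dot\lambda|\le C(bF+\chi\|r\|)$ on $\mathcal P$.

Next we control $r$. Resampling $i_j$ shows that
$$\big|\mathbb E[R\mid q,i_j=i]-r_q\big|\le C\gamma^j\big(|K_{qi}|+\sqrt{A\rho}\big).$$
By the symmetry of $K$ and Cauchy–Schwarz,
$$\frac1{P-1}\sum_{q\ne i}|K_{qi}|\big(|K_{qi}|+\sqrt{A\rho}\big)\le2A\rho.$$
Substituting in (5) gives, in the maximum norm,
$$P\dot u=-r+O\big((\delta+\chi)\|r\|+\rho W\big).$$
Let $h_q=\mathbb E[\sigma'(g)\mid q]\ge c$. Differentiating $r_q$ and using (6),
$$\dot r_q=h_q\dot u_q+O(\chi)\big(\|\dot u\|+|\dot v|+|\dot\lambda|\big).$$
Since $P\chi b=o(1)$, these estimates combine to
$$P\dot r_q=-h_qr_q+o(\|r\|)+O(F).$$
Moreover $|\dot F|=o(F/P)$ by (7). Considering a coordinate that maximizes $|r_q|$, we find a constant $c_1>0$ such that the upper right derivative satisfies
$$\frac{d^+}{dt}\frac{\|r\|}F\le-\frac{c_1}P\frac{\|r\|}F+\frac CP.$$
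Initially $\|r\|/F\le e^{b_0}$. So $\|r\|\le CF$ from $t_1=Pb_0/c_1$ until the first exit from $\mathcal P$.

No exit occurs before $t_1$. Indeed, while $|b-b_0|\le1$ and $|v|\le1$, (7) gives $|\dot v|+|\dot\lambda|=o(1/(Pb_0^2))$. Therefore $|v|+|\lambda-\lambda_0|=o(1/b_0)$ and $|b-b_0|=o(1)$ on $[0,t_1]$.

Finally, $r_q=\sigma(u_q)-\sigma(\kappa)+o(1)$ on $\mathcal P$. After $t_1$ this forces $\|u-\kappa\mathbf 1\|=o(1)$, so $g=\kappa+o(1)$ on every example. Hence $G=2\nu+o(1)$ and $\sigma'(\hat g)=\nu+o(1)$. By (10), the two expected covariances in (11) are $\nu\gamma^j(Q'(v)/2+o(\rho))$ and $\nu\gamma^j(Q(v)+o(\rho))$. This proves (9). ∎

Note that $t_1=o(1/(\alpha_0b_0))$. The next two lemmas decide the outcome in terms of the ratio
$$J=\frac{\rho a\gamma^2}{\alpha}=\frac\rho\Delta\,b\,e^{kb}.$$
Call a time $t_2\ge t_1$ *admissible* if the flow has stayed in $\mathcal P$ up to $t_2$, with $b(t_2)>b_*$ and $a(t_2)\ge\underline a/2$. We write $b_2=b(t_2)$ and $v_2=v(t_2)$.

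**Lemma 3 (Interference closes the gate).** *Let $\Delta\ge3$. For each $Y\ge0$ there is $J_Y\ge1$, depending only on $Y,\epsilon,A,\underline a$, such that the flow is trapped if $bv\le Y$ and $J\ge J_Y$ at an admissible time.*

*Proof.* Consider the subset of $\mathcal P$ on which $b\ge b_2$ and $v\le(Y+1)/b_2$. Since $k\ge1/3$, on this set
$$J\ge J_Y\frac b{b_2}e^{(b-b_2)/3},\qquad bv\le\frac{Y+1}{J_Y}J.$$
There is a distractor at distance one, and $a\ge\underline a/2$. Hence $N\ge cW$, $\rho N_1\ge\alpha J$ and $F\le C\alpha J$. For large $J_Y$, equations (8) and (9) give
$$\dot\lambda\ge c\alpha J,\qquad \dot v>0\ \text{ at }v=-V,\qquad \dot v\le3\nu\alpha\ \text{ if }v\ge0.$$
So $b$ increases, at rate $\dot b=b\dot\lambda$. The total growth of $\max(v,0)$ is at most
$$\int_{b_2}^\infty\frac{C\,db}{bJ}\le\frac{3C}{b_2J_Y}<\frac1{b_2}$$
when $J_Y$ is large. The flow therefore never leaves the set.

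It follows that $T=\infty$, and Lemma 2 gives $g>0$ on every example for all $t\ge t_1$. Finally, $\dot\lambda\ge c\rho ae^{-2a}$ with $\rho>0$, which forces $\lambda\to\infty$. ∎

**Lemma 4 (Retrieval opens the gate).** *There is a constant $\theta>0$ such that, if*
$$v\le\tfrac14,\qquad bv\ge1,\qquad J\le\theta\min(a,bv)$$
*at an admissible time $t_2$, then the flow escapes and*
$$t_2\le T\le t_2+Ce^{b_2}/b_2+o\big(1/(\alpha_0b_0)\big).$$

*Proof.* *Step 1: leaving the plateau.* For $b_*\le b\le b_2$ we claim that
$$\rho W\le C\theta\alpha,\qquad \rho(1+a)W\le C\theta\alpha\max(1,bv_2).\tag{12}$$
If $\Delta=1$, both left sides are $o(\alpha)$. Otherwise consider
$$\frac{\rho W}\alpha=\rho(1+1/a)e^{kb},\qquad \frac{\rho(1+a)W}{\alpha b}=\frac\rho\Delta(1+1/a)^2e^{kb}.$$
At $b_2$, these are at most $C\theta$ and $C\theta v_2$. For $\Delta\ge3$, both are increasing on $b\ge6$. For $\Delta=2$, both are constant on $b\ge b_*$ up to a factor $1+o(1)$. This proves (12).

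Choose $\theta$ small. While $v\ge v_2$, $bv\ge1$ and $b_*\le b\le b_2$, equations (9) and (12) imply
$$\nu\alpha\le\dot v\le3\nu\alpha,\qquad \nu\alpha bv\le-\dot\lambda\le3\nu\alpha bv,\qquad \frac v3\le\frac{d(1/b)}{dv}\le3v.$$
Integrating the last lower bound gives $v^2\le1/16+6/b_*<1/9$. The upper bound then gives $d(1/b)/dv<1$, so $bv\ge1$ persists. Consequently $\dot b\le-\nu be^{-b}$, and the flow reaches $b_*$ at a time
$$t_3\le t_2+\int_{b_*}^{b_2}\frac{e^b}{\nu b}\,db\le t_2+Ce^{b_2}/b_2.$$
At that time, $1/b_*\le v<1/3$.

*Step 2: the loss rules out a return.* Let $H=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$. This is the least loss of any $g$ independent of $\eta$, and $g=\kappa$ attains it.

At $t_3$, (6) gives $\zeta\le C\omega\alpha_*/b_*$, so $F\le2\alpha_*$. Since $r_q=\sigma(u_q)-\sigma(\kappa)+O(\alpha_*+\zeta)$, Lemma 2 gives $u_q=\kappa+O(\alpha_*)$. The loss is 1-Lipschitz in $g$, so deleting $D$ changes it by $O(\zeta)$. Expand what remains around $g=\kappa$, where $\mathbb E[R\mid q]=0$ and $\mathbb E[\eta R\mid q]=-2\nu$. This gives
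$$L(t_3)=H-2\nu\alpha_*v\,\mathbb EK_{qq}+O(\alpha_*^2+\zeta)\le H-\nu\alpha_*/b_*.$$

At any parameters, deleting $\alpha K_{qq}v\eta$ makes $g$ independent of $\eta$. Hence $L\ge H-2\alpha|v|$. The loss is nonincreasing, so after $t_3$, as long as the flow is in $\mathcal B$,
$$\alpha\ge c\alpha_*/b_*.\tag{13}$$
This implies $P\alpha b^4\ge c\omega$. For $b\ge b_*$, use (13) and the definition of $b_*$. For $\underline b\le b\le b_*$, use that $b^4e^{-b}$ is smallest at an endpoint. By (6), we conclude that $\zeta=o(\alpha)$.

*Step 3: reaching zero error.* After $t_3$ and within $\mathcal B$, the exact equations (5) now read
$$\dot v=\alpha(G+o(1)),\qquad \frac d{dt}\frac1b=\alpha\big(vG-\mathbb E[K_{qq}u_qR]+o(1)\big).$$
Since $G\ge c$ and $|\mathbb E[K_{qq}u_qR]|\le UG$, the weight $v$ increases and
$$\Big|\frac{d(1/b)}{dv}-v\Big|\le U+1.\tag{14}$$
Thus $1/b\le1/b_*+V^2/2+(U+1)V<1/\underline b$. Together with Lemma 1, this keeps the flow in $\mathcal B$ until $v=V$. By (13), reaching $v=V$ takes time at most
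$$Cb_*/\alpha_*=CPb_*^4/\omega\le C\omega/(\alpha_0b_0).$$

Integrating (14) from $U+1$ to $V$ shows that $1/b\ge(V-U-1)^2/2\ge8$ at that moment. So $\alpha>7/8$, and every example has
$$\eta g\ge\tfrac78V-2U-o(1)>0.$$
Also $\alpha V>\kappa$, so $T$ lies between $t_3$ and this moment. ∎

### B.2 Retrieval at a fixed distance: extended version

**Proposition 1 (Escape time and trapping).** *Assume (4), fix $\Delta$, and suppose $\mu\to\mu_*\in[0,\infty]$. If $\mu_*<\mu_c$, the flow escapes and*
$$2\nu\,\alpha_0\log(1/\alpha_0)\,T\to I(\mu_*).$$
*If $\mu_*>\mu_c$, the flow is trapped.*

*Proof.* Initially $J=2\mu/\kappa^2$. If $\Delta\ge3$ and $\mu_*=\infty$, Lemma 3 applies at $t_1$ with $Y=1$. So assume $\mu_*<\infty$, and recall that $\mu_*=0$ when $\Delta=1$.

Put $s=b_0v$ and $z=b_0-b$. Both are $o(1)$ at $t_1$. The flow stays in $\mathcal P$ while $(s,z)$ stays in any fixed bounded box. On such a box $a\to\infty$, and
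$$\frac{\kappa^2J}2=\mu_*e^{-kz}+o(1),\qquad \frac{\rho W}\alpha=O(J/a)=o(1),\qquad \frac{N_1Q(v)}\alpha=\kappa^2J+o(1).$$
For $\Delta=1$, the last identity holds because both sides tend to zero. Equation (9) becomes
$$\dot s=(2\nu+o(1))\,\alpha_0b_0\,e^z,\qquad \frac{dz}{ds}=s-\mu_*e^{-kz}+o(1).\tag{15}$$

Let $\bar z$ solve the limiting equation with $\bar z(0)=0$. By Grönwall's inequality, $z(s)-\bar z(s)\to0$ uniformly up to any fixed point of the interval of existence of $\bar z$. For $k=0$, we have $\bar z=s^2/2-\mu_*s$. For $k\ne0$, the equation is linear in $e^{k\bar z}$, and
$$e^{k\bar z(s)}=e^{ks^2/2}\Big(1-k\mu_*\int_0^se^{-kt^2/2}dt\Big).\tag{16}$$
When $k>0$, the bracket is nonincreasing with limit $1-\mu_*/\mu_c$.

Suppose $\mu_*>\mu_c$. The bracket vanishes at a finite $s_*$, and $\bar z\to-\infty$ as $s\uparrow s_*$. Set $Y=s_*+1$. Choose $s_2\in(0,s_*)$ with $2\kappa^{-2}\mu_*e^{-k\bar z(s_2)}>J_Y$. Lemma 3 applies when $s=s_2$.

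Suppose $\mu_*<\mu_c$. Then $\bar z$ exists for all $s\ge0$ and grows quadratically. Fix a large $Y$. By (15), the time $t_2$ at which $s=Y$ satisfies
$$2\nu\alpha_0b_0\,t_2\to\int_0^Ye^{-\bar z(s)}ds.$$
At this time $v=o(1)$, $bv=Y+o(1)$, $a\to\infty$ and $J\le2\mu_*/\kappa^2+o(1)$. Lemma 4 therefore applies and gives
$$0\le\alpha_0b_0(T-t_2)\le Ce^{-\bar z(Y)}+o(1),$$
with $C$ independent of $Y$. Letting $Y\to\infty$ proves the claim, because $\int_0^\infty e^{-\bar z}=I(\mu_*)$. ∎

For $\Delta\ge3$ and $\mu_*=\mu_c$, the Gaussian tail bound in (16) gives $e^{k\bar z(s)}\le\mu_c/s$. By monotone convergence, $I(\mu)\to\infty$ as $\mu\uparrow\mu_c$.

**Proposition 2 (Distance two).** *Assume (4) with $\Delta=2$, and suppose $\beta=\kappa^4\rho^2b_0/32\to\beta_*\in[0,\infty]$. If $\beta_*<1$, the flow escapes and $\log T\sim b_0/(1-\beta_*)$. If $\beta_*>1$, it is trapped.*

*Proof.* Let $v_c=\kappa^2\rho/4=o(1)$, so that $\mu=b_0v_c$ and $\beta=\mu v_c/2$. Along any subsequence on which $\mu$ has a finite limit, $\beta_*=0$ and Proposition 1 gives the claim. We may therefore assume $\mu\to\infty$.

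Then $\log(1/\rho)=o(b_0)$. Also $P\le2\delta^2/\rho$ and $\omega\ge\sqrt\delta$, so $e^{b_*}/b_*^3=P/\omega\le2/\rho$. Hence $b_*=o(b_0)$.

Put $s=v/v_c$, which is $o(1)$ at $t_1$. While $s$ and $b_0/b$ are bounded, the flow is in $\mathcal P$, with
$$\rho W=o(\alpha),\qquad N_1\sim\alpha b/2,\qquad Q(v)\sim4v_c,\qquad bv_c\to\infty.$$
So (9) gives
$$\dot v=(2\nu+o(1))\alpha,\qquad \frac d{ds}\frac{b_0}b=2\beta\,(s-1+o(1)).$$
Integrating,
$$\frac{b_0}b=1+o(1)+\beta\big(s^2-2s+o(1)\big).\tag{17}$$

If $\beta_*>1$, fix $s_0\in(0,1)$ with $\beta_*(2s_0-s_0^2)>1$. While $s\le s_0$, the variable $b$ increases, so (17) stays valid. At $s_0$ its right side would be negative. Hence $s<s_0$ forever, and the flow never leaves $\mathcal P$. The equation for $v$ gives $\int\alpha\,dt<\infty$. Since $b$ is increasing, $b\to\infty$.

If $\beta_*<1$, fix $Y\ge\max(2,2/(\kappa^2\theta))$. Up to $s=Y$, the right side of (17) is bounded above and below by positive constants. Its limiting minimum is $1-\beta_*$, attained at $s=1$. The flow reaches $s=Y$ at time
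$$t_2=t_1+\frac{(1+o(1))v_c}{2\nu}\int_{s(t_1)}^Ye^b\,ds=\exp\Big(\frac{(1+o(1))\,b_0}{1-\beta_*}\Big).$$
At that time $v\to0$, $bv\to\infty$, $J/a=\rho\to0$ and $J/(bv)=2/(\kappa^2Y)\le\theta$. Lemma 4 applies. Since $b_2\le(1+o(1))b_0$, it gives $\log T\sim\log t_2$. ∎

To specialize to Gaussian keys, we verify the conditions on the dictionary.

**Lemma 5 (Gaussian keys).** *If $P\to\infty$ and $P=o(\sqrt d)$, then with probability tending to one,*
$$\delta=O(P/\sqrt d),\qquad \rho\sim1/d,\qquad \max_q\mathbb E[K_{qi}^2\mid q]\le2\rho.$$

*Proof.* A chi-square variable $X$ with $n$ degrees of freedom satisfies $\Pr(|X-n|\ge2\sqrt{nt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000, Lemma 1).

The variable $dK_{qq}$ has law $\chi^2_d$. Given $x_q$, the entries $K_{qi}$ with $i\ne q$ are independent $\mathcal N(0,K_{qq}/d)$. Their empirical second moment and empirical variance are $K_{qq}/(d(P-1))$ times variables with laws $\chi^2_{P-1}$ and $\chi^2_{P-2}$.

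Take $t=2\log P$ and a union bound over $q$. Both empirical quantities are then $(1+o(1))/d$ in every row, and $|K_{qq}-1|=O(\sqrt{\log P/d})$. Cauchy–Schwarz gives the bound on $\delta$. ∎

**Proposition 3 (Critical initialization).** *Take Gaussian keys with $P\to\infty$ and $P=o(\sqrt d)$. Fix $\Delta\ge3$, and suppose $\alpha_0/\alpha_c\to\vartheta\in[0,\infty)$, with $\alpha_c$ as in (3). With probability tending to one, the flow is trapped if $\vartheta<1$ and escapes if $\vartheta>1$. In the latter case, (2) holds with $I(\mu_c\vartheta^{-k})$.*

*Proof.* We have $\alpha_0=O(\alpha_c)=o(1/d)$, so (4) holds on the event of Lemma 5. If $\vartheta>0$, then $b_0\sim k^{-1}\log d$. Substituting (3) in the definition of $\mu$ gives
$$\mu\to\vartheta^{-k}\sqrt{\frac{2\Delta}{\pi(\Delta-2)}}=\mu_c\vartheta^{-k}.$$
If $\vartheta=0$, then $\mu\to\infty$, since $\mu$ decreases in $\alpha_0$. Apply Proposition 1. ∎

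The next result does not assume (4). Its hypotheses hold almost surely for Gaussian keys with $3\le P\le d$, because such keys are linearly independent and $K_{12}\ne K_{13}$.

**Proposition 4 (Trapping is generic).** *Fix linearly independent keys with $\rho>0$. There are $\lambda_*$ and $t_*$, depending only on $K$ and $\epsilon$, with the following property. Let $\ell\ge3$, and let each example draw $\Delta$ independently from any distribution on $\{3,\dots,\ell\}$. If $\lambda_0\ge\lambda_*$, the model predicts $y_q$ on every example at every time $t\ge t_*$.*

*Proof.* Constants in this proof may depend on $K$ and $\epsilon$, but not on $\ell$ or the law of $\Delta$. Let $\xi=u-\kappa\mathbf 1$ and $n^2=\|\xi\|_2^2+\gamma^2$. For bounded $v$ and small $n$,
$$g-\kappa=\xi_q+\gamma K_{qi_1}(\kappa+v\eta_1)+O(n^2).$$
Expand the loss around $g=\kappa$. The linear term is exactly $-2\nu v\,\mathbb E[\gamma^\Delta K_{qq}]=O(n^3)$. Therefore
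$$L-H=B(\xi,\gamma,\gamma v)+O(n^3),\qquad B(\xi,s,s')=\tfrac\nu2\,\mathbb E\big(\xi_q+K_{qi_1}(\kappa s+s'\eta_1)\big)^2.$$

The quadratic form $B$ is positive definite. Indeed, suppose it vanishes. Varying $\eta_1$ at a nonzero entry $K_{qi}$ gives $s'=0$. Varying $i_1$ in a row of positive variance gives $s=0$. Then $\xi=0$.

So there are constants $0<c_2\le C_2$ such that, for every $V'$, some $n_0>0$ satisfies
$$c_2(n^2+\gamma^2v^2)\le L-H\le C_2(n^2+\gamma^2v^2)\quad\text{if }|v|\le V',\ n\le n_0.\tag{18}$$
Take $V'^2=C_2/c_2+2$. Shrink $n_0$ so that $\xi^\top K^{-1}\xi\le1$ and $g>0$ throughout this region. Choose $n_1>0$ with $2C_2n_1^2<c_2n_0^2$.

We claim that a trajectory which reaches $|v|\le1$, $n\le n_1$ stays in the region. It cannot reach $n=n_0$, by (18) and the monotonicity of $L$. To control $v$, let $\Psi=\xi^\top K^{-1}\xi+v^2$. For fixed $\gamma$, the loss is convex in $(u,v)$, so
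$$\tfrac12\dot\Psi=-\xi\cdot\nabla_uL-v\,\partial_vL\le L(\kappa\mathbf 1,0,\gamma)-L(u,v,\gamma)\le\gamma^2(C_2-c_2v^2).$$
The right side is nonpositive whenever $\Psi\ge C_2/c_2+1$. On entry, $\Psi\le2\le C_2/c_2+1$. Thus $v^2\le\Psi<V'^2$ at all later times, which proves the claim.

It remains to enter this set. At $\gamma=0$, the flow has $v=0$ and $\dot u=-K(\sigma(u)-\sigma(\kappa)\mathbf 1)/P$. This is a preconditioned gradient flow of a strictly convex, coercive function, so it converges to $\kappa\mathbf 1$. Choose $t_*$ at which it satisfies $\|\xi\|_2\le n_1/2$.

On bounded sets of $(u,v)$ and for small $\gamma$, the true velocity of $(u,v)$ differs from this one by $O(\gamma)$. Also $|\dot\gamma|\le Ca^2\gamma^2\le C\gamma$. By Grönwall's inequality, all sufficiently small $\gamma_0$ give $|v(t_*)|\le1$ and $n(t_*)\le n_1$. ∎

### B.3 Retrieval at long distances: extended version

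**Proposition 5 (The learning horizon).** *Fix $\tau=e^{-\lambda_0}>0$ and $p<1/2$. Take Gaussian keys with $P\to\infty$ and $P\le d^p$, and any sequences $\Delta\le\ell$. There is $C_0=C_0(\epsilon,\tau)$ such that, with probability tending to one:*

1. *if $\frac12\tau\log d\le\Delta\le\tau\log d-C_0$, the flow escapes and $T=\Theta(e^{\Delta/\tau}/\Delta)$;*
2. *if $\Delta\ge\tau\log d+C_0$, the flow is trapped.*

*Proof.* Work on the event of Lemma 5, and let $\bar\Delta=\lceil2\tau\log d\rceil$. For $\frac12\tau\log d\le\Delta\le\bar\Delta$, condition (4) holds with $A=2$ and $\underline a=1/\tau$. By Lemma 2,
$$J(t_1)=\Theta(e^{\Delta/\tau}/d).$$
If $\tau\log d+C_0\le\Delta\le\bar\Delta$ and $C_0$ is large, Lemma 3 applies at $t_1$ with $Y=1$.

In case 1, a large $C_0$ makes $J(t_1)$ smaller than any prescribed constant. Put $s=b_0v$ and $z=b_0-b$. On the box $|s|\le2$, $|z|\le3$, we have
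$$a=1/\tau+o(1),\qquad J\le CJ(t_1),\qquad \rho W+\rho N_1\le C\alpha J.$$
So (9) gives $\dot v=\Theta(\alpha_0)$ and $|dz/ds-s|\le1/4$. The flow reaches $s=2$ with $|z|<3$, after time $\Theta(1/(\alpha_0b_0))$. Lemma 4 applies there and proves case 1.

Finally, let $\Delta>\bar\Delta$, and set $\bar b=\bar\Delta a$ and $\bar\alpha=e^{-\bar b}$. Define $\omega,\mathcal B,\mathcal P,\chi,F$ and $t_1$ with $\bar\Delta,\bar b,\bar\alpha$ in place of $\Delta,b,\alpha$. On the new region $\mathcal P$, we have $\alpha\le\bar\alpha$ and $\alpha b\le\bar\alpha\bar b$. The estimates on $\mathcal P$ in (6), (7) and Lemmas 1 and 2 use the coefficients $\alpha$ and $\alpha b$ of (5) only through such upper bounds. Hence $\bar b(t_1)=\bar b_0+o(1)$, and (9) holds with $F=\bar\alpha+\rho W$.

For $a\ge a(t_1)$, the ratio
$$\frac{\bar\alpha\bar b}{\rho\gamma^2}=\frac{\bar\Delta a\,e^{-(\bar\Delta-2)a}}{\rho}$$
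decreases in $a$ and is $O(\log d/d)$. The interference terms therefore dominate both equations in (9). By (8),
$$\dot\lambda\ge c\rho a\gamma^2,\qquad \dot v>0\ \text{ at }v=-V,\qquad \dot v<0\ \text{ if }v\ge0.$$
The flow stays in $\mathcal P$ forever and $\lambda\to\infty$, so it is trapped. ∎
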